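# Boundary Artifacts in Convolutional Sparse Coding: Worst-Case Decay and Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional sparse coding usually treats image borders by periodic extension or by a truncation operator. This paper asks how far the resulting artifacts reach into the image, in the worst case over bounded images. If the frequency responses of the filters have no common zero, the error at depth $R$ is $O(R^{-1/2})$ in 1D and $O((\log R)^{-1/2})$ in 2D. Explicit two-tap tight frames attain both rates. Our main result concerns typical filters. Suppose that the filter of largest DC gain has a zero in its frequency response, and that the regularization parameter is below this gain. For almost every such filter bank, no boundary handling method has worst-case error of smaller order than $(\log R\,\log\log R)^{-1/2}$ in 2D, and in 3D and beyond the worst-case error does not decay at all. For these banks, the block proximal gradient method of Chun and Fessler, run with fixed filters, has no pixelwise convergence rate in 3D that is independent of the image size.

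## I. Introduction

Convolutional sparse coding (CSC) represents an image by small filters convolved with sparse codes. It is the inner problem of convolutional dictionary learning (CDL), and it is also how learned filters are applied to new images. Every CSC method must decide what happens at the image border. Fourier-domain solvers wrap the image periodically [2], while later models pad the codes and truncate the synthesized image [3], [4]. Chun and Fessler [1] identify boundary effects as one of the two main difficulties of CDL. They adopt the truncated model and solve it by the *Block Proximal Gradient method using a Majorizer* (BPG-M).

These works discuss artifacts at the border. We ask whether the artifacts stay there. Given an image cropped from a larger scene, how much can a synthesized pixel at distance $R$ from the border differ from its value in the whole scene? The answer determines the overlap needed for processing in tiles, and the receptive field needed by a network that imitates CSC.

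Earlier studies do not settle this question. Wohlberg and Rodríguez [5] observe artifacts despite truncation, and trace them to slow convergence near the border. Papyan, Sulam, and Elad [6] prove local recovery and stability guarantees, under coherence and local sparsity conditions. Shin, Anitescu, and Zavala [7] prove exponential decay of sensitivity for graph-structured programs. Their rate is independent of the problem size under uniform regularity conditions, which CSC need not satisfy. Locality has also been studied for smooth network flow problems [8] and for total variation denoising [9]. We know of no earlier decay estimate for CSC that holds for all bounded images.

This paper proves the following worst-case results.

*1)* For every filter bank that forms a frame, truncated and periodic artifacts decay as $R^{-1/2}$ in 1D and $(\log R)^{-1/2}$ in 2D, or faster. Their root-mean-square size over the central region is $O(1/R)$ in every dimension.

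*2)* Consider almost any bank whose filter of largest DC gain has a spectral zero, with regularization below that gain. In 2D, no method improves the above rate by more than a factor $\sqrt{\log\log R}$. In 3D and beyond, artifacts of fixed size occur at every depth, even for perturbations whose amplitude tends to zero.

*3)* Explicit two-tap tight frames attain the rates in *1)* up to constants.

*4)* The lower bounds also limit the pixelwise convergence of BPG-M with fixed filters, for any momentum and restarting scheme.

Several tools are classical. The upper bounds use cutoff arguments in the style of Saint-Venant and Liouville theorems [10], [11], and exponential weights as in [12]. The lower bounds use a potential kernel modeled on that of a recurrent random walk [13], Fourier decay for curved manifolds [14], and the flow generated by Pólya's urn [15].

Section II states the model. Section III gives the upper bounds. Sections IV and V give the lower bounds for typical and two-tap filters, respectively. Section VI applies them to BPG-M, and Section VII discusses their scope. Proofs are in the supplementary material, whose numbers carry the prefix "S".

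## II. CSC Model and Existing Boundary Handling Methods

Let $d_1,\dots,d_K$ be real filters on $\mathbb Z^n$, supported in $\{0,\dots,h\}^n$ with $h\ge1$, and satisfying $\|d_k\|_2\le1$. Write
$$Az=\sum_k d_k*z_k,\qquad (A^Tr)_k=\tilde d_k*r,\qquad \lambda_k(\omega)=\sum_x d_k(x)e^{-i\omega\cdot x},$$
where $\tilde d(x)=d(-x)$. Further notation is in the Appendix. For a set $B\subseteq\mathbb Z^n$ of observed pixels and $\alpha>0$, the CSC problem is
$$\min_z\ \tfrac12\|P_B(y-Az)\|_2^2+\alpha\|z\|_1. \tag{1}$$
The *synthesized image* $s=P_BAz$ and the *residual* $r=P_By-s$ are the same for all minimizers, by strict convexity of the data term in $s$. Minimizers are characterized by the entrywise condition
$$A^Tr\in\alpha\,\partial|z|. \tag{2}$$

For finite $B$, (1) is the *truncated* (or sampled) model of [1], [3]. The *periodic* model on $Q_R=\{-R,\dots,R\}^n$ uses circular convolutions instead. The periodic extension of its solution satisfies (2) with $B=\mathbb Z^n$.

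To measure artifacts we need a reference without a border. A *scene* is a finitely supported $y$ with $\|y\|_\infty\le1$. For a scene and $B=\mathbb Z^n$, problem (1) has a minimizer in $\ell^1$, by weak-$*$ compactness and Fatou's lemma. Its residual is summable, so (2) forces $z$ to have finite support. The same $z$ therefore solves the truncated and periodic problems on all sufficiently large cubes. Denote its synthesized image by $s_y$, and define the *influence at depth $R$* by
$$\Delta(R)=\sup\{\,|s_y(0)-s_{y'}(0)| : y,y'\text{ are scenes and }y=y'\text{ on }Q_R\,\}. \tag{3}$$
Any method that sees only $Q_R$ estimates $s_y(0)$ with worst-case error at least $\Delta(R)/2$. This includes truncation, periodic or reflective extension, and learned padding.

## III. Decay of Boundary Artifacts

### A. Setup

We treat all boundary conventions together.

**Definition 3.1 (Solutions).** Given $B\subseteq\mathbb Z^n$ and a bounded $y$, an *$\varepsilon$-solution* is a bounded $z$ whose residual $r=P_B(y-Az)$ satisfies $A^Tr+e\in\alpha\,\partial|z|$ for some $e$ with $\|e\|_\infty\le\varepsilon$. A *solution* is a $0$-solution.

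This section uses two assumptions.

- *Assumption 1)* The filters form a frame: $\sum_k|\lambda_k(\omega)|^2>0$ for every $\omega$.
- *Assumption 2)* Images satisfy $\|y\|_\infty\le1$.

### B. Decay Analysis

The first step is to show that codes cannot grow with the image size.

**Proposition 3.2 (Bounded codes).** Under Assumptions 1–2, every $(\alpha/2)$-solution satisfies $\|z\|_\infty\le C$, where $C$ depends only on the filters.

*Proof.* See Section S.II.

For $R\ge2$, put
$$\epsilon_1(R)=R^{-1/2},\qquad \epsilon_2(R)=(\log R)^{-1/2},\qquad \epsilon_n(R)=1\quad(n\ge3).$$

**Theorem 3.3 (Decay).** Under Assumptions 1–2, let $s,s'$ be synthesized from solutions for $(B,y)$ and $(B',y')$. If the masks and the images agree on $Q_R$, then
$$|s(0)-s'(0)|\le C\epsilon_n(R),\qquad \Big(\frac1{|Q_{R/2}|}\sum_{x\in Q_{R/2}}|s(x)-s'(x)|^2\Big)^{1/2}\le\frac CR. \tag{4}$$
The constant depends only on the filters.

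*Proof.* See Section S.III.

In particular, (4) bounds the errors of the truncated and periodic models relative to the whole scene, as well as their difference from each other.

## IV. Slow Decay and Persistence: Typical Filters

One might expect the rates in (4) to be pessimistic for all but specially designed filters. This section shows otherwise. It does not use Assumption 1.

- *Assumption 3)* After relabeling, $|\lambda_1(0)|>|\lambda_k(0)|$ for $k\ge2$. Moreover, $\alpha<|\lambda_1(0)|$, and $\lambda_1$ has a zero on the torus $\mathbb T^n$.

**Definition 4.1 (Regular filters).** Let $n\ge2$. A filter is *regular* if its response $\lambda:\mathbb T^n\to\mathbb C\cong\mathbb R^2$ has a rank-two derivative at every zero, and the following holds.

- If $n=2$, every zero $\omega$ satisfies $\operatorname{dist}(q\omega_1,2\pi\mathbb Z)\ge cq^{-2}$ for some $c>0$ and all integers $q\ge1$.
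- If $n\ge3$, no nonempty open piece of the zero set lies in an affine hyperplane.

**Proposition 4.2.** For all $n\ge2$ and $h\ge1$, Lebesgue-almost every filter is regular.

*Proof.* See Section S.IV.

Regularity is invariant under scaling, so almost every unit-norm filter is regular too.

**Theorem 4.3 (Lower bounds for typical filters).** Let Assumption 3 hold and let $d_1$ be regular. There are $c,C,\gamma>0$, depending on the filters and $\alpha$, such that the following holds for all large $R$.

*a)* If $n=2$, then $\Delta(R)\ge c\,(\log R\,\log\log R)^{-1/2}$.

*b)* If $n\ge3$, then $\Delta(R)\ge c$. Moreover, there are scenes with
$$y=y'\text{ on }Q_R,\qquad \|y-y'\|_\infty\le CR^{-\gamma},\qquad |s_y(0)-s_{y'}(0)|\ge c .$$

*Proof.* See Section S.V.

The mechanism is as follows. A flat region activates every shift of $d_1$. Oscillations at the zeros of $\lambda_1$ then pass through the code without appearing in the synthesized image. They become visible where a small feature forces a code entry to zero. For $n\ge3$ the zeros form a curved manifold, and such oscillations can be focused on that entry from any distance.

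**Remark 4.4 (Spectral zeros are common).** If $\lambda$ has no zero, its winding number along the $j$th coordinate circle does not depend on the other coordinates. Since $\lambda(-\omega)=\overline{\lambda(\omega)}$, the parity of this number determines the sign of $\lambda(\omega)\lambda(\omega+\pi e_j)$ for all $\omega\in\{0,\pi\}^n$. Hence at most $2^{n+1}$ sign patterns on $\{0,\pi\}^n$ are possible.

For independent, uniformly random unit-norm filters of even side length, these $2^n$ signs are independent fair coins. They are also independent of the DC gain magnitudes. Thus $\lambda_1$ has a zero with probability at least $1/2$ in 2D and $15/16$ in 3D.

The spectral zero cannot be dropped from Assumption 3.

**Proposition 4.5 (One filter without zeros).** If $K=1$ and $\lambda_1$ has no zero, then $\Delta(R)\le Ce^{-cR}$ in every dimension.

*Proof.* See Section S.VI.

For almost every single filter in 3D, with $\alpha$ below its DC gain, the influence therefore either decays exponentially or does not decay.

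## V. Exact Rates: Two-Tap Tight Frames

Consider the $2n$ unit-norm filters
$$\frac{2\delta_0+\delta_{e_j}}{\sqrt5},\qquad \frac{\delta_0-2\delta_{e_j}}{\sqrt5},\qquad j=1,\dots,n. \tag{5}$$
They satisfy $\sum_k|\lambda_k|^2\equiv2n$. If $\alpha\ge3/\sqrt5$, every image bounded by one has $s=0$, so we consider smaller $\alpha$.

**Theorem 5.1 (Sharpness).** Take the filters (5) and $0<\alpha<3/\sqrt5$. There is $c=c(n,\alpha)>0$ such that the following holds for every $R\ge2$.

*a)* For some image on $Q_R$ bounded by one, the truncated and periodic synthesized images differ by at least $c\,\epsilon_n(R)$ at the center.

*b)* For another such image, they differ by at least $c/R$ at every pixel.

*c)* $\Delta(R)\ge c\,\epsilon_n(R)$.

*Proof.* See Section S.VII.

For these filters, truncation and periodic extension are both optimal up to constants at the center pixel, among all boundary handling methods.

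## VI. Application to BPG-M

With fixed filters and $z^{(0)}=0$, the two-block sparse code update of [1, §IV-B] is
$$z^{(i+1)}=\operatorname{softshrink}\big(\acute z^{(i)}+M^{-1}A^TP_B(y-A\acute z^{(i)}),\ \alpha M^{-1}\big), \tag{6}$$
where $\acute z^{(i)}$ is the extrapolated point and $M$ is a diagonal majorizer. The multi-block scheme [1, §V-B] updates $z_1,\dots,z_K$ in turn. In both schemes, the majorizers are translation invariant away from the border.

Let $E(i)$ be the supremum of $\|P_BAz^{(i)}-s\|_\infty$ over all cubes $B$ and all images bounded by one.

**Theorem 6.1 (Pixelwise convergence).**

*a)* For either scheme, with any momentum coefficients and any rule for restarting blocks, $E(i)\ge\frac12\Delta((iK+1)h)$.

*b)* Let $n=2$ and let Assumption 1 hold. Use (6) without extrapolation, with a fixed positive definite $M=\bigoplus_k m_kI\succeq A^TA$. Then $E(i)\le C(\log i)^{-1/2}$ for $i\ge2$, where $C$ depends on the filters, $\alpha$, and $M$.

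*Proof.* See Section S.VIII.

Under the hypotheses of Theorem 4.3, $E(i)$ does not tend to zero for $n\ge3$. In 2D, if Assumption 1 also holds, the method in *b)* has $E(i)=(\log i)^{-1/2+o(1)}$. Momentum and restarting cannot improve this exponent.

## VII. Discussion

Table I collects the bounds.

**Table I. Influence $\Delta(R)$, up to constants**

| Filters | 1D | 2D | 3D and beyond |
|---|---|---|---|
| Any frame (upper bound) | $R^{-1/2}$ | $(\log R)^{-1/2}$ | $1$ |
| Almost every bank under Assumption 3 (lower bound) | not treated | $(\log R\log\log R)^{-1/2}$ | $1$ |
| Filters (5), $\alpha<3/\sqrt5$ (exact order) | $R^{-1/2}$ | $(\log R)^{-1/2}$ | $1$ |

The root-mean-square bound in (4) shows that large artifacts affect only a vanishing fraction of the central pixels. An averaged measure such as PSNR can therefore be excellent while individual pixels remain wrong.

All lower bounds are worst-case statements. Their images have regions with dense codes, which the sparsity conditions of [6] exclude. We make no claim about how often natural images behave this way.

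## VIII. Conclusion

Boundary artifacts in CSC need not stay near the boundary. For frames, their worst-case size decays in 1D and 2D, at rates that are sharp over this class. For almost every bank satisfying Assumption 3, the decay is no faster than logarithmic in 2D, and there is no decay in 3D.

Three questions remain. First, the rate for typical 1D banks is unknown. Second, we do not know whether the $\log\log R$ factor in Theorem 4.3 is necessary. Third, the filters are fixed throughout this paper, and the effect of deep artifacts on learned filters remains to be determined.

## Appendix: Notation

For $x\in\mathbb Z^n$, $|x|$ is the maximum norm and $|x|_1$ is the $\ell^1$ norm. We write $Q_R=\{x:|x|\le R\}$, $\delta_x$ for the unit impulse at $x$, and $e_j$ for a coordinate vector. $P_B$ is multiplication by the indicator $1_B$. A scalar weight multiplies all $K$ components of a code, and $\Lambda=\sum_k\|d_k\|_1$. The positive constants $c,C$ may change from line to line. They never depend on $R$, the iteration number, the mask, or the image.

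---

# Supplementary Material

## S.I. Useful Lemmas and Their Proofs

For bounded $z,r$ and a summable weight $\psi$, expanding the convolutions gives
$$\langle\psi z,A^Tr\rangle=\langle\psi Az,r\rangle+\sum_{x,k,u}r(x)\,d_k(x-u)\,[\psi(u)-\psi(x)]\,z_k(u). \tag{S.1}$$

**Lemma S.1.** Let $z$ be an $\varepsilon$-solution and $z'$ a solution, for masks and images that agree on $Q_R$. Put $Z=\|z-z'\|_\infty$ and $\rho=r-r'$. Let $\phi\ge0$ vanish outside $Q_{R-h}$, and put $o(x)=\max_{|u-x|\le h}|\phi(u)-\phi(x)|$. Then
$$\|\phi\rho\|_2^2\le6\Lambda^2Z^2\|o\|_2^2+2K\varepsilon Z\|\phi\|_2^2 .$$

*Proof.* Let $\zeta=z-z'$. Monotonicity of $\partial|\cdot|$ gives $\zeta\cdot A^T\rho\ge-\varepsilon Z$ entrywise. Both $\phi$ and $o$ vanish outside $Q_R$. On $Q_R$ we have $\rho=-P_BA\zeta$, so $\rho\,A\zeta=-\rho^2$ and $|\rho|\le\Lambda Z$. Identity (S.1) with $\psi=\phi^2$ gives
$$\|\phi\rho\|_2^2\le K\varepsilon Z\|\phi\|_2^2+\Lambda Z\sum_x|\rho|\,(2\phi o+o^2).$$
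The last term is at most $\frac12\|\phi\rho\|_2^2+3\Lambda^2Z^2\|o\|_2^2$. ∎

**Lemma S.2.** Let $\phi(x)=e^{-\theta|x|}$ with $\theta>0$ small, and let $H$ be $A$ or $P_BAM^{-1/2}$, with $M$ as in Theorem 6.1b. In the $\ell^2$ operator norm, $\|\phi^{\pm1}H\phi^{\mp1}-H\|\le C\theta$. If $\|H\|\le1$, then also
$$\|\phi(I-H^TH)\phi^{-1}\|\le1+C\theta^2 .$$

*Proof.* Conjugation multiplies each nonzero entry of $H$ by $1+O(\theta)$, so the first claim follows from Young's inequality. Write $H_\pm=\phi^{\pm1}H\phi^{\mp1}$. The second operator is $I-H_-^TH_+$. For a unit vector $v$ and $p=H_+v$,
$$\|v-H_-^Tp\|^2\le1-2\|p\|^2+C\theta\|p\|+(1+C\theta)^2\|p\|^2\le1-\tfrac12\|p\|^2+C\theta\|p\|\le1+C\theta^2.\qquad∎$$

## S.II. Proof of Proposition 3.2

The functions $\lambda_k/\sum_j|\lambda_j|^2$ are smooth, so they are the responses of summable filters $d_k^\sharp$. These satisfy $\sum_kd_k^\sharp*\tilde d_k=\delta_0$. With $\kappa=\sum_k\|d_k^\sharp\|_1$, it follows that
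$$\|r\|_\infty\le\kappa\|A^Tr\|_\infty\le\tfrac32\kappa\alpha .$$

Fix a pixel $x_0$. Put $\psi(x)=q^{-|x-x_0|}$, where $q^h-1=1/(6\kappa\Lambda)$. Then $|\psi(u)-\psi(x)|\le\psi(u)/(6\kappa\Lambda)$ whenever $|u-x|\le h$.

Entrywise, $z\cdot A^Tr\ge\frac\alpha2|z|$ and $r\,Az=r(y-r)\le|r|$. Hence (S.1) gives
$$\tfrac\alpha2\|\psi z\|_1\le\tfrac32\kappa\alpha\|\psi\|_1+\tfrac\alpha4\|\psi z\|_1 .$$
Thus $|z_k(x_0)|\le6\kappa\|\psi\|_1$, which does not depend on $x_0$, $B$, or $\alpha$. ∎

## S.III. Proof of Theorem 3.3

Proposition 3.2 bounds $Z$, $s$, and $s'$. This settles the case $R<4h$ and the pointwise bound for $n\ge3$. For $R\ge4h$ we apply Lemma S.1 with $\varepsilon=0$, noting that $s-s'=-\rho$ on $Q_R$.

First take $\phi(x)=\min\{1,(3-4|x|/R)_+\}$. It equals one on $Q_{R/2}$, and $\|o\|_2^2\le CR^{n-2}$. This proves the root-mean-square bound, and the pointwise bound for $n=1$.

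For $n=2$, take
$$\phi(x)=\Big(1-\frac{\log(1+|x|)}{\log(1+R-h)}\Big)_+ . \tag{S.2}$$
Then $\phi(0)=1$ and $o(x)\le C/((1+|x|)\log R)$ on $Q_R$. Hence $\|o\|_2^2\le C/\log R$. ∎

## S.IV. Proof of Proposition 4.2

Almost every filter has no zero in $\{0,\pi\}^n$. At every other frequency, the real-linear map $d\mapsto\lambda_d(\omega)\in\mathbb C$ is onto. Hence
$$\mathcal I=\{(d,\omega):\omega\notin\{0,\pi\}^n,\ \lambda_d(\omega)=0\}$$
is an analytic vector bundle over a connected base. Its projection to $d$ is a submersion exactly where $\lambda_d$ has a rank-two derivative. Sard's theorem gives the rank condition for almost every $d$.

*Case $n=2$.* By the Borel–Cantelli lemma, the frequencies that violate the Diophantine condition form a null set. The part of $\mathcal I$ above them is null. Its projection is also null, because $\mathcal I$ has the same dimension as the filter space.

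*Case $n\ge3$.* The vector fields
$$X_{jkl}f=\det\frac{\partial(\operatorname{Re}\lambda_d,\operatorname{Im}\lambda_d,f)}{\partial(\omega_j,\omega_k,\omega_l)}$$
are tangent to the zero set, and they span its tangent space at each rank-two zero. Apply nonempty products of these fields to the coordinate vector $\omega$. This produces $\mathbb R^n$-valued analytic functions of $(d,\omega)$. By analyticity, their values at a rank-two zero span $\mathbb R^n$ if and only if the zero set is not locally contained in a hyperplane.

We give one example where they span. With $t_j=\tan(\omega_j/2)$, let
$$\lambda(\omega)=\big[2-t_1t_2+i(t_3-3t_1)\big]\prod_{j=1}^3(1+e^{-i\omega_j}).$$
Since $it_j=(1-e^{-i\omega_j})/(1+e^{-i\omega_j})$, this is the response of a real filter on $\{0,1\}^n$. It has rank-two zeros at $(t_1,t_2,t_3)=(\tau,2/\tau,3\tau)$, $\tau>0$, with $\omega_4,\dots,\omega_n$ free. The $\tau$-derivatives of $\omega_1,\omega_2,\omega_3$ are
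$$\frac2{1+\tau^2},\qquad\frac{-4}{4+\tau^2},\qquad\frac6{1+9\tau^2}.$$
These functions have distinct poles and are linearly independent. So no piece of this zero set lies in a hyperplane.

Choose $n$ of the vector-valued functions that are independent at a point of this example. Their determinant is analytic and not identically zero on the connected manifold $\mathcal I$, so it vanishes only on a null set. Apply Fubini's theorem in countably many submersion charts. For almost every $d$, the determinant vanishes only on a null subset of the zero set of $\lambda_d$. It would vanish throughout any open piece contained in a hyperplane, so no such piece exists. ∎

## S.V. Proof of Theorem 4.3

Write $d=d_1$, $\lambda=\lambda_1$, and $\ell=\lambda(0)$.

### A. A Flat Background

**Lemma S.3.** For every integer $T\ge1$ and every $\varepsilon>0$, there is a finitely supported $\bar r$ such that $\tilde d*\bar r=\alpha$ on $Q_T$ and, everywhere,
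$$-\varepsilon\le\tilde d*\bar r\le\alpha,\qquad|\tilde d_k*\bar r|\le\alpha|\lambda_k(0)/\ell|+\varepsilon,\qquad|\bar r|\le\alpha/|\ell|+\varepsilon .$$

*Proof.* The polynomial $q(x)=\sum_{j=1}^n\prod_{a=-T}^T(x_j-a)^2$ is nonnegative and vanishes on $Q_T$. Its top-degree part is $N(x)=\sum_jx_j^m$, where $m=4T+2$. The map $p\mapsto\ell^{-1}\tilde d*p-p$ lowers degrees. Hence some polynomial $p$ with top-degree part $N$ satisfies $\tilde d*p=\ell q$.

Take a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $\{N\le1/2\}$ and zero on $\{N\ge1\}$. Set
$$\bar r(x)=\frac\alpha\ell\,\big(1-L^{-m}p(x)\big)\,\chi(x/L),\qquad G=(1-N)\chi\in[0,1].$$
As $L\to\infty$ with $T$ fixed, uniformly in $x$,
$$\bar r(x)=\frac\alpha\ell G(x/L)+O(1/L),\qquad(\tilde d_k*\bar r)(x)=\frac{\alpha\lambda_k(0)}\ell G(x/L)+O(1/L).$$

For large $L$, only the upper bound on $\tilde d*\bar r$ and the equality remain to be checked. Where $N(x/L)\le1/4$, the cutoff equals one throughout the convolution, so $(\tilde d*\bar r)(x)=\alpha(1-L^{-m}q(x))$ exactly. Elsewhere $\tilde d*\bar r\le3\alpha/4+O(1/L)$. ∎

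### B. From a Potential to Two Scenes

**Lemma S.4.** There is $\eta>0$, depending only on the filters and $\alpha$, with the following property. Suppose that real functions $f_0,f_1,\zeta$ on $\mathbb Z^n$ satisfy:

- $|f_0|,|f_1|\le1$ everywhere, and $|\zeta|\le1$ on $Q_{R+h}$;
- $d*\zeta=f_1-f_0$;
- $\mu_j:=\tilde d*f_j\ge0$, and $\zeta=0$ on $U:=\operatorname{supp}\mu_0\cup\operatorname{supp}\mu_1$.

Then there are scenes $y_0,y_1$ that agree on $Q_R$ and satisfy
$$s_{y_1}-s_{y_0}=\eta(f_1-f_0)\ \text{ on }Q_R,\qquad\|y_1-y_0\|_\infty\le2\eta\Lambda\sup_{|x|>R-h}|\zeta(x)| .$$

*Proof.* Take $\bar r$ from Lemma S.3, with $T=R+h$ and $\varepsilon=\eta$. Choose $S$ so that $Q_{S-h}$ contains the support of $A^T\bar r$. For $j=0,1$, set
$$r_j=\bar r-\eta1_{Q_S}f_j,\qquad v_j=\eta(1+j\zeta)1_{Q_{R+h}\setminus U}\ge0,\qquad y_j=r_j+d*v_j .$$
We check (2) for the code $(v_j,0,\dots,0)$.

On $Q_{S-h}$ we have $\tilde d*r_j=\tilde d*\bar r-\eta\mu_j$. This lies in $[-\eta(1+\Lambda),\alpha]$, and it equals $\alpha$ on $Q_{R+h}\setminus U$. Outside $Q_{S-h}$ we have $|\tilde d*r_j|\le\eta\Lambda$. Furthermore,
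$$|\tilde d_k*r_j|\le\alpha|\lambda_k(0)/\ell|+\eta(1+\Lambda)\quad(k\ge2),\qquad|y_j|\le\alpha/|\ell|+2\eta(1+\Lambda).$$
By Assumption 3, a small fixed $\eta$ makes (2) hold and makes $y_j$ a scene. Thus $s_{y_j}=d*v_j$.

Finally,
$$y_1-y_0=\eta\big[d*(\zeta1_{Q_{R+h}})-1_{Q_S}(d*\zeta)\big].$$
This vanishes on $Q_R$ and obeys the stated bound elsewhere. ∎

### C. The Potential Kernel

The rank condition makes $1/|\lambda|$ integrable. Therefore
$$b(x)=(2\pi)^{-n}\int_{\mathbb T^n}\frac{e^{i\omega\cdot x}}{\overline{\lambda(\omega)}}\,d\omega$$
is bounded and real, and $\tilde d*b=\delta_0$. We next solve $d*g=b$. A subtraction is needed, because $1/|\lambda|^2$ is not integrable.

Cover the zero set by finitely many charts $\omega=\Omega_j(u,t)$ with $\lambda(\Omega_j(u,t))=t$. Here $u$ ranges over a ball in $\mathbb R^{n-2}$, and $t$ ranges over the complex disc $|t|<t_0$. We take the charts analytic on a neighborhood of the closure of their domains, and $t_0$ may be as small as we wish.

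Choose a smooth partition of unity $1=\psi_0+\sum_{j\ge1}\psi_j$, with $\psi_j$ supported in chart $j$ and $\psi_0$ vanishing near the zero set. Let $\Psi_j$ be $(2\pi)^{-n}\psi_j\circ\Omega_j$ times the absolute Jacobian of $\Omega_j$. Define
$$I(t,x)=\sum_{j\ge1}\int e^{ix\cdot\Omega_j(u,t)}\Psi_j(u,t)\,du,$$
$$g(x)=\operatorname{Re}\left[(2\pi)^{-n}\int\frac{\psi_0\,e^{i\omega\cdot x}}{|\lambda|^2}\,d\omega+\int_{|t|<t_0}\frac{I(t,x)-I(0,x)}{|t|^2}\,dt\right]. \tag{S.3}$$
Here $dt$ is area measure. For $n=2$ there is no integration in $u$.

The first term of (S.3) decays rapidly in $x$. The second converges absolutely, since
$$|I(t,x)-I(0,x)|\le C|t|(1+|x|). \tag{S.4}$$
We have $d*I(t,\cdot)=t\,I(t,\cdot)$. Convolving (S.3) with $d$ and undoing the change of variables gives $d*g=b$.

### D. The Case $n\ge3$

We use the van der Corput estimate [14, Ch. VIII, §2.2, Prop. 5]. Let $\Psi$ be smooth and supported in the unit ball. Let a real phase $\varphi$ satisfy $|\partial^\beta\varphi|\ge1$ on the support, with $|\beta|=k\ge1$. Then, for $\tau>0$,
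$$\Big|\int e^{i\tau\varphi}\Psi\Big|\le C\tau^{-1/k}\big(\|\Psi\|_\infty+\|\nabla\Psi\|_1\big),$$
and $C$ stays bounded when the $C^{k+1}$ norm of $\varphi$ does.

For every unit vector $\xi$, the analytic function $u\mapsto\xi\cdot\Omega_j(u,0)$ is nowhere locally constant, by regularity. At each point it therefore has a nonzero derivative of some positive order. By compactness, if $t_0$ is chosen small enough, there are $k$ and $c$ such that
$$\max_{1\le|\beta|\le k}\big|\partial_u^\beta\big(\xi\cdot\Omega_j(u,t)\big)\big|\ge c\qquad\text{for all }j,u,t,\xi .$$

Take a fixed, sufficiently fine partition of unity in $u$. For each $(t,\xi)$ and each piece, one of these derivatives then stays above $c/2$ in modulus. The cited estimate gives $|I(t,x)|\le C(1+|x|)^{-1/k}$, uniformly in $t$. Use (S.4) for $|t|\le(1+|x|)^{-1-1/k}$, and this decay bound for larger $|t|$. We obtain
$$|g(x)|\le C(1+|x|)^{-1/k}\log(2+|x|).$$

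The zero set is nonempty, so $I(0,0)>0$. Put
$$\zeta=g-g(0)\,\frac{\operatorname{Re}I(0,\cdot)}{I(0,0)} .$$
Then $\zeta(0)=0$, $d*\zeta=b$, and $|\zeta(x)|\le C(1+|x|)^{-\gamma}$ with $\gamma=1/(2k)$.

Apply Lemma S.4, at radius $R+h$, to a fixed small positive multiple of $(f_0,f_1,\zeta)=(0,b,\zeta)$. Since $(\tilde d*b)(0)=1$, some $x_0\in\{0,\dots,h\}^n$ has $|b(x_0)|\ge1/\Lambda$. Translating $x_0$ to the origin proves *b)*.

### E. The Case $n=2$

There are finitely many zeros $\omega^1,\dots,\omega^m$, and we use one chart for each. For $v\in\mathbb Z^2$, put $\Theta(v)=\max_j\operatorname{dist}(\omega^j\cdot v,2\pi\mathbb Z)$. Let
$$\theta=(\log\log R/\log R)^{1/2}.$$

Dirichlet's simultaneous approximation theorem gives $1\le q\le C\theta^{-m}$ with $\Theta(qe_1)\le\theta$. Regularity gives $\Theta(qe_1)\ge cq^{-2}$. For large $R$, the vector $v=\lceil\theta/\Theta(qe_1)\rceil\,qe_1$ therefore satisfies
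$$\theta\le\Theta(v)\le2\theta,\qquad|v|\le\theta^{-C}.$$

Let $g_v=g-g(\cdot-v)$. We have
$$I(t,x)-I(t,x-v)=\sum_jF_j(t)e^{ix\cdot\Omega_j(t)},\qquad F_j(t)=\Psi_j(t)\big(1-e^{-iv\cdot\Omega_j(t)}\big).$$
Here $|F_j(0)|\le C\theta$ and $|F_j(t)-F_j(0)|\le C\min\{1,|v||t|\}$. The numerator in (S.3) for $g_v$ is thus at most $C\min\{1,|v||t|\}+C\theta\min\{1,|x||t|\}$ in modulus. Integration gives
$$|g_v(x)|\le C\log(1/\theta)+C\theta\log(2+|x|).$$

Let $\omega^*$ be a zero that attains $\Theta(v)$, so that $|\sin(\omega^*\cdot v)|\ge c\theta$. Choose
$$\nu(x)=c_1\cos(\omega^*\cdot x)+c_2\sin(\omega^*\cdot x)$$
to agree with $g_v$ at $0$ and $v$. Then $d*\nu=0$ and $\|\nu\|_\infty\le C\theta^{-1}\log(1/\theta)$.

The function $\zeta=g_v-\nu$ vanishes at $0$ and $v$, and $d*\zeta=b-b(\cdot-v)$. On $Q_{R+2h}$,
$$|\zeta|\le C\big(\theta^{-1}\log(1/\theta)+\theta\log R\big)\le C(\log R\,\log\log R)^{1/2}.$$
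Apply Lemma S.4, at radius $R+h$, to $(b(\cdot-v),\,b,\,\zeta)$ multiplied by $c(\log R\log\log R)^{-1/2}$. Since $\tilde d*(b-b(\cdot-v))$ equals one at the origin, the translation used in Section S.V-D proves *a)*. ∎

## S.VI. Proof of Proposition 4.5

Take two scenes that agree on $Q_R$, with code difference $\zeta$ and residual difference $\rho$. Then $\rho=(y-y')-A\zeta$. Put $\phi=e^{-\theta|x|}$ and $v=\phi\zeta$. Monotonicity gives $\langle\phi^2\zeta,A^T\rho\rangle\ge0$, that is,
$$\langle\phi^{-1}A\phi\,v,\ \phi A\phi^{-1}v\rangle\le\langle\phi^{-1}A\phi\,v,\ \phi(y-y')\rangle .$$
By Lemma S.2, the left side is at least $(\min|\lambda_1|^2-C\theta)\|v\|_2^2$. For a small fixed $\theta$, we obtain $\|v\|_2\le C\|\phi(y-y')\|_2\le Ce^{-\theta R/2}$. Finally, $|(A\zeta)(0)|\le C\|v\|_2$. ∎

## S.VII. Proof of Theorem 5.1

### A. Radial Profiles

Let $N_t=\binom{t+n-1}{n-1}$. We construct positive numbers $w_0,\dots,w_{nR}$ such that
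$$\frac{w_{t+1}}{w_t}\in\{2,\tfrac12\},\qquad m_t:=\frac1{N_t}\sum_{j\le t}N_jw_j^2\le C\min_{j\le t}w_j . \tag{S.5}$$
Since $w_t^2\le m_t$, this also implies $w_t\le C$.

Start from a target sequence with $v_{t+1}/v_t\in[\frac12,1]$. Set $w_0=v_0$. Put $w_{t+1}=2w_t$ if $w_t\le v_{t+1}$, and $w_{t+1}=w_t/2$ otherwise. By induction, $w_t/v_t\in[\frac12,2]$.

For part *b)*, take $v_t=1/R$. Then $m_t\le4(t+1)/R^2$, so (S.5) holds.

For parts *a)* and *c)*, take
$$v_t=\max\{\kappa^{1/2}2^{-t},\ \kappa(t+2n)^{1-n}\},\qquad\kappa^{-1}=\sum_{t=0}^{nR}(t+2n)^{1-n}.$$
Since $N_t$ is comparable to $(t+2n)^{n-1}$, we have $\sum_jN_jw_j^2\le C\kappa$. Hence $m_t\le Cv_t$, and (S.5) holds. Also, $w_0\ge\kappa^{1/2}\ge c\,\epsilon_n(R)$.

### B. Active Atoms

On $Q_R$, write $w(x)=w_{|x|_1}=w_02^{H(x)}$. The integer $H$ changes by $\pm1$ across each edge, so it has the parity of $\sum_jx_j$. Define
$$\sigma(x)=(-1)^{(\sum_jx_j-H(x))/2},\qquad\rho(x)=(-1)^{|x|_1-R}\sigma(x)w(x).$$

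For an edge $e$ of $Q_R$, let $p,q$ be its ends, ordered so that $w(q)=2w(p)$. Put
$$a_e=\big(2\sigma(p)\delta_p+\sigma(q)\delta_q\big)/\sqrt5 .$$
We have $\sigma(x+e_j)=\sigma(x)$ exactly when $H(x+e_j)=H(x)+1$. So $a_e$ is, up to sign, a shift of a filter in (5). The pointwise product with $\rho$ is
$$\rho\,a_e=\pm\,w(q)(\delta_p-\delta_q)/\sqrt5 . \tag{S.6}$$
In particular, $\langle a_e,\rho\rangle=0$.

In the periodic model, each axis-parallel line $\mathcal L$ across $Q_R$ also has two wrapped atoms joining its ends. Up to sign, one of them has the signs of $\sigma$. Call this signed atom $a_{\mathcal L}$. Both ends have the same $\ell^1$ norm and the same weight $w_{\mathcal L}$. Call the line *even* if this norm has the parity of $R$. For an even line,
$$\rho\,a_{\mathcal L}=3w_{\mathcal L}\,\pi_{\mathcal L}/\sqrt5, \tag{S.7}$$
where $\pi_{\mathcal L}$ puts masses $2/3$ and $1/3$ on the two ends.

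### C. A Bounded Representation

We claim that
$$\rho=\sum_e\zeta_ea_e+\sum_{\mathcal L\text{ even}}\zeta_{\mathcal L}a_{\mathcal L},\qquad|\zeta_e|\le C_0,\quad0\le\zeta_{\mathcal L}\le C_0, \tag{S.8}$$
where $C_0$ depends only on $n$. Place mass $w(x)^2$ at every pixel and move it in three stages.

*1)* Assign each pixel's initial mass to a closed orthant containing that pixel. From a pixel $x$ with $|x|<R$, the fraction $(|x_j|+1)/(|x|_1+n)$ moves one step outward along axis $j$, within its orthant. Mass stops when $|x|=R$.

Within one orthant, the mass passing through a pixel with $|x|_1=t$ is at most $m_t$. Indeed, for $t\ge1$ the fractions arriving from its predecessors sum to at most $t/(t-1+n)=N_{t-1}/N_t$. Since $m_t=m_{t-1}N_{t-1}/N_t+w_t^2$, induction applies.

*2)* For mass stopped at $x$, choose $j$ with $|x_j|=R$. If $|x|_1-R$ is odd, then another coordinate is nonzero, and we move the mass one step toward zero in that coordinate. The mass now lies at an end of an even line $\mathcal L$ in direction $j$.

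*3)* Move part of it along $\mathcal L$, so that it is divided between the ends according to $\pi_{\mathcal L}$.

The mass stopped at a pixel with $|x|_1=t$ is at most $2^nm_t$. In stages 2 and 3 it visits only pixels of $\ell^1$ norm at most $t$. Each edge or line receives mass from at most $C$ stopping pixels in these stages. By (S.5), the net flow $J_e$ from $p$ to $q$ satisfies $|J_e|\le Cw(q)$, and the mass $J_{\mathcal L}$ assigned to a line satisfies $0\le J_{\mathcal L}\le Cw_{\mathcal L}$.

Conservation of mass gives
$$\rho^2=w^2=\sum_eJ_e(\delta_p-\delta_q)+\sum_{\mathcal L}J_{\mathcal L}\pi_{\mathcal L}.$$
Substituting (S.6)–(S.7) and dividing pointwise by $\rho$ proves (S.8).

### D. The Images

Let $\beta=\alpha\sqrt5/3<1$. Define $y_0=\beta\sigma+\eta C_0\sum_ea_e$ and
$$y_1=y_0+\eta\sum_{\mathcal L}\zeta_{\mathcal L}a_{\mathcal L}=(\beta\sigma+\eta\rho)+\eta\sum_e(C_0-\zeta_e)a_e .$$
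All atoms appear with nonnegative coefficients.

Each $a_e$ and $a_{\mathcal L}$ has inner product $\alpha$ with $\beta\sigma$. The other atom on each ordinary or wrapped edge has inner product $\pm\alpha/3$. An atom cut by the border has inner product at most $2\alpha/3$ in modulus. Adding $\eta\rho$ leaves the inner products with the $a_e$ unchanged, and changes the others by at most $C\eta$.

For a small $\eta=\eta(n,\alpha)$, both images are bounded by one, and (2) identifies three residuals:

- the truncated residual of $y_0$ is $\beta\sigma$;
- the periodic residual of $y_1$ is $\beta\sigma$;
- the truncated residual of $y_1$ is $\beta\sigma+\eta\rho$.

The two synthesized images of $y_1$ thus differ by $\eta w(x)$ in modulus at $x$. This proves *a)* and *b)*.

The truncated solutions use only atoms inside $Q_R$. After extension by zero they are therefore solutions for $B=\mathbb Z^n$. Since $y_0=y_1$ on $Q_{R-1}$, we obtain $\Delta(R-1)\ge\eta w_0$. This proves *c)*. ∎

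## S.VIII. Proof of Theorem 6.1

*a)* Take two scenes that agree on $Q_R$, where $R=(iK+1)h$. Place them far apart in one large cube, and far from its border. Their solutions have finite support, so the sum of the translated solutions solves the combined problem.

The two copies share all momentum coefficients and restarting decisions. The iterates initially agree within distance $R$ of the two centers. Each block update reduces this radius by at most $h$. After $i$ iterations it is at least $h$, so the computed synthesized values at the two centers coincide. One of them is wrong by at least half the difference of the true values.

*b)* For bounded $i$ the iterates are uniformly bounded, so assume that $i$ is large. Put $H=P_BAM^{-1/2}$ and $u^{(j)}=M^{1/2}z^{(j)}$. Then $\|H\|\le1$, and (6) becomes entrywise soft thresholding of $(I-H^TH)u^{(j)}+H^Ty$.

Let $S=i^{3/4}$. Let $\bar u^{(j)}$ be the iterates for $\bar y=1_{Q_S}y$ with the same mask. Denote their objective by $\bar F$, and a minimizer by $\bar u^\star=M^{1/2}\bar z^\star$. Comparison with the zero code gives $\alpha\|\bar z^\star\|_1\le CS^2$. Together with Proposition 3.2, this gives $\|\bar u^\star\|_2\le CS$.

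The proximal gradient estimates [16, Thm. 3.1 and Lem. 2.3] state that
$$\bar F(\bar u^{(j)})-\bar F(\bar u^\star)\le\frac{\|\bar u^\star\|_2^2}{2j},\qquad\bar F(\bar u^{(j)})-\bar F(\bar u^{(j+1)})\ge\tfrac12\|\bar u^{(j+1)}-\bar u^{(j)}\|_2^2 .$$
The step lengths are nonincreasing, because the update is nonexpansive. Summing over $\lfloor i/2\rfloor\le j<i$ gives
$$\|\bar u^{(i)}-\bar u^{(i-1)}\|_2\le CS/i=Ci^{-1/4}.$$

Next take $\theta=i^{-1/2}$ in Lemma S.2. Thresholding is entrywise 1-Lipschitz, so
$$\|\phi(u^{(j+1)}-\bar u^{(j+1)})\|_2\le(1+C/i)\,\|\phi(u^{(j)}-\bar u^{(j)})\|_2+C\theta^{-1}e^{-\theta S/2}.$$
For $j\le i$, the two sequences therefore differ at the origin by at most $Ci^{3/2}\exp(-i^{1/4}/2)$. The choice of origin was arbitrary, so
$$\|z^{(i)}-z^{(i-1)}\|_\infty\le Ci^{-1/4}.$$

The optimality condition of the last update is $A^Tr^{(i)}+e\in\alpha\,\partial|z^{(i)}|$, where $e=(A^TP_BA-M)(z^{(i)}-z^{(i-1)})$. Thus $z^{(i)}$ is a $Ci^{-1/4}$-solution, and Proposition 3.2 bounds it uniformly.

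Compare $z^{(i)}$ with an exact solution using Lemma S.1, the cutoff (S.2), and $R=\lceil i^{1/16}\rceil$. At every pixel, the squared error is at most
$$\frac C{\log R}+Ci^{-1/4}R^2\le\frac C{\log i}.\qquad∎$$
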